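\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{bm}
\usepackage{booktabs}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Pm}{\mathcal{P}_m}
\newcommand{\Pa}{\mathcal{P}_a}

\begin{document}

\title{FCA: Frequency Coupling based Analysis of Fast Mixture Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work gives an elementary proof of the approximation theorem behind the mixture model based evolution strategy (MMES) of He, Zheng, and Zhou. The theorem says that a mutation vector built from $l$ randomly chosen direction vectors converges to a target Gaussian, and that each of its moments is within $O(1/l)$ of the target value. We record how often each direction is chosen, and write the mixture and its target as one Gaussian vector evaluated at the observed and at the expected frequencies. Every moment is then a polynomial in the frequencies, and the theorem follows from the mean and the variance of a binomial variable. We call this argument frequency coupling based analysis (FCA). It covers all dimensions, all mixed moments, and all $l\ge1$, and it uses no generating function, no differentiation, no combinatorial moment formula, and no central limit theorem.
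\end{abstract}

\section{Introduction}

Evolution strategies (ESs)~\cite{beyer} minimize a black-box function by adding random mutation vectors to a search point. In the covariance matrix adaptation ES (CMA-ES)~\cite{hansen}, the mutations are Gaussian and their covariance matrix is learned during the run. With $n$ variables this matrix has $n^2$ entries, so large-scale variants such as~\cite{loshchilov,li} replace it with $m$ stored direction vectors. A mutation that involves all of them still costs $O(mn)$ operations.

He, Zheng, and Zhou~\cite{mmes} removed the dependence on $m$ with fast mixture sampling (FMS), the sampler of their mixture model based evolution strategy (MMES). FMS builds a mutation from only $l$ randomly drawn directions, where $l$ is called the mixing strength. The result is a Gaussian mixture. The main theoretical result of~\cite{mmes} is that this mixture converges to the Gaussian built from all $m$ directions, with an error of $O(1/l)$ in every moment. These are Theorems~1 and~3 there, and two companion statements describe the covariance and the kurtosis.

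Our subject is the proof of this result. Existing arguments for results of this kind fall into two schemes, depending on how they view the mutation vector.
\begin{itemize}
\item The first scheme uses the fact that it is a normalized sum of $l$ independent terms, so that its transforms are $l$-th powers. The proof in~\cite{mmes} expands the moment generating function. The classical theory of moment convergence~\cite{vonbahr} also belongs here, as do recent analyses of low-rank mutations by Edgeworth series~\cite{sarkar} and by an expansion in the reciprocal rank~\cite{kaya}. This scheme is very general. Its cost is the passage from the transform back to the distribution and its moments.
\item The second scheme views it as a Gaussian vector with a random covariance matrix~\cite{keilson,ent,eg}. In the study of wide neural networks, Basteri and Trevisan~\cite{basteri} couple such a vector to its limit through matrix square roots, and Celli and Peccati~\cite{celli} obtain sharp rates from entropy inequalities. These estimates bound Wasserstein or total variation distances, and they require matrix perturbation or interpolation arguments.
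\end{itemize}

FMS has a feature that neither scheme exploits: its directions come from a fixed finite list. This suggests our first question:

\textit{\textbf{Q1: Can the mixture and its target be written with one formula in which $l$ does not appear?}}

We answer \textit{\textbf{Q1}} by giving one Gaussian coefficient to each stored direction and weighting it by the square root of the frequency with which that direction was drawn. The observed frequencies produce the mixture, and their expectations produce the target. We call the resulting argument frequency coupling based analysis (FCA). The next question is:

\textit{\textbf{Q2: Does convergence follow from this formula without a limit theorem?}}

It does. The two vectors share their Gaussian coefficients, so their mean square distance can be computed in one line. However, this only places them within $O(1/\sqrt{l})$ of each other, which leaves:

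\textit{\textbf{Q3: Why do the moments agree to the higher accuracy $O(1/l)$?}}

The reason is that the square roots disappear when the Gaussian coefficients are averaged out. What remains is a polynomial in the frequency errors. Its linear part has mean zero, and its higher order part is bounded by a multiple of the squared error, whose mean is at most $1/l$.

The features of FCA are as follows:
\begin{itemize}
\item FCA proves all four theorems of~\cite{mmes} in full, with no result borrowed from that paper.
\item FCA uses nothing about the random selection except the mean and the variance of each frequency.
\item With one optional further step, FCA shows that the rate $1/l$ is exact and gives constants independent of $m$ and $n$.
\end{itemize}
The individual ingredients are classical, and we credit them in Section~\ref{ss:credit}. The contribution is the short proof obtained by combining them.

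Section~II sets up the coupling and states the results. Section~III compares FCA with the other proofs, and Section~IV concludes. The appendices contain the complete proofs; the main result needs only Appendices~\ref{app:lemma}, \ref{app:conv}, and~\ref{app:mom}.

\section{Frequency Coupling based Analysis (FCA)}

This section recalls the two distributions and compares them. Theorems~\ref{thm:conv}--\ref{thm:kurt} carry the same numbers as in~\cite{mmes}. Throughout, $|\cdot|$ is the Euclidean norm, and all parameters other than $l$ are fixed.

\subsection{Target and Mixture Distributions}

Let $\bm{q}_1,\cdots,\bm{q}_m\in R^n$ be arbitrary vectors and let $c_a\in(0,1)$. The target distribution is $\Pa=\mathcal{N}(\bm{0}_n,\bm{C}_a)$, where
\begin{equation}
\bm{C}_a=(1-c_a)^m\bm{I}_n+c_a\sum_{j=1}^m(1-c_a)^{m-j}\bm{q}_j\bm{q}_j^T .
\label{eq:target}
\end{equation}

FMS has a parameter $\gamma\in(0,1)$ and a vector $\bm{\alpha}=(\alpha_1,\cdots,\alpha_m)^T$ of positive weights summing to 1. It draws independent indexes $i_1,\cdots,i_l$, each equal to $j$ with probability $\alpha_j$. Given these, it samples from $\mathcal{N}(\bm{0}_n,\bm{\Sigma_i})$ with
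\begin{equation}
\bm{\Sigma_i}=(1-\gamma)\bm{I}_n+\frac{\gamma}{l}\sum_{s=1}^l\bm{q}_{i_s}\bm{q}_{i_s}^T .
\label{eq:conditional}
\end{equation}
The unconditional distribution of the sample is denoted by $\Pm$. To match the target, the parameters are set in~\cite{mmes} to
\begin{equation}
\gamma=1-(1-c_a)^m,\qquad \alpha_j=\frac{c_a(1-c_a)^{m-j}}{\gamma}.
\label{eq:parameters}
\end{equation}

\subsection{Construction of the Coupling}

Let $\bm{w}=(w_1,\cdots,w_m)^T$ collect the frequencies
\begin{equation*}
w_j=\frac{1}{l}\,\#\{s: i_s=j\}.
\end{equation*}
Take $\bm{g}_0\sim\mathcal{N}(\bm{0}_n,\bm{I}_n)$ and $g_1,\cdots,g_m\sim\mathcal{N}(0,1)$, independent of each other and of the indexes. For $\bm{u}\in[0,1]^m$ define
\begin{equation}
\bm{Z}(\bm{u})=\sqrt{1-\gamma}\,\bm{g}_0+\sqrt{\gamma}\sum_{j=1}^m\sqrt{u_j}\,g_j\bm{q}_j .
\label{eq:coupling}
\end{equation}

\begin{lemma}
$\bm{Z}(\bm{w})$ has distribution $\Pm$. Under~\eqref{eq:parameters}, $\bm{Z}(\bm{\alpha})$ has distribution $\Pa$. Moreover,
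\begin{equation}
E[w_j]=\alpha_j,\qquad E[(w_j-\alpha_j)^2]\le\frac{\alpha_j}{l}.
\label{eq:binomial}
\end{equation}
\label{lem:coupling}
\end{lemma}

The map $\bm{Z}$ does not involve $l$. The mixing strength only determines how close its argument $\bm{w}$ is to $\bm{\alpha}$, which settles \textit{\textbf{Q1}}.

\subsection{Approximation Property}

Subtracting the two values of $\bm{Z}$ answers \textit{\textbf{Q2}}.

\begin{theorem}
Under~\eqref{eq:parameters},
\begin{equation*}
E\big[|\bm{Z}(\bm{w})-\bm{Z}(\bm{\alpha})|^2\big]\le\frac{\gamma}{l}\sum_{j=1}^m|\bm{q}_j|^2 .
\end{equation*}
In particular, $\Pm$ converges weakly to $\Pa$ as $l\to\infty$.
\label{thm:conv}
\end{theorem}

\subsection{Approximation Accuracy}

We turn to \textit{\textbf{Q3}}. For a polynomial $f$ on $R^n$, write
\begin{equation*}
\Delta(f)=E_{\bm{z}\sim\Pm}[f(\bm{z})]-E_{\bm{z}\sim\Pa}[f(\bm{z})].
\end{equation*}
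The errors in the $k$-th order moments are the values of $\Delta$ at the monomials $z_{a_1}\cdots z_{a_k}$, where coordinates may repeat. Both distributions are symmetric about the origin, so these errors vanish for odd $k$. They also vanish for $k=2$.

\begin{theorem}
Under~\eqref{eq:parameters}, the covariance matrix of $\Pm$ is $\bm{C}_a$ for every $l\ge1$.
\label{thm:cov}
\end{theorem}

The next theorem is the central one.

\begin{theorem}
Under~\eqref{eq:parameters}, for every polynomial $f$ on $R^n$ there is a constant $K$, independent of $l$, such that
\begin{equation*}
|\Delta(f)|\le\frac{K}{l}\qquad\text{for all } l\ge1 .
\end{equation*}
In particular, all moments of $\Pm$ and $\Pa$ of order $k=4,6,8,\cdots$, mixed moments included, differ by $O(1/l)$.
\label{thm:mom}
\end{theorem}

Along any line, the fourth order error has a definite sign. This holds with or without~\eqref{eq:parameters}.

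\begin{theorem}
If $\bm{z}\sim\Pm$ and $\bm{v}$ is a unit vector, then the excess kurtosis of $\bm{v}^T\bm{z}$ is non-negative.
\label{thm:kurt}
\end{theorem}

This completes the list of theorems in~\cite{mmes}, where the constant in Theorem~\ref{thm:mom} is left unspecified. Since $m$ and $n$ are large in applications, we add a supplement on which nothing above depends. Let $\tau_k=1\cdot3\cdots(k-1)$ be the moment of even order $k$ of $\mathcal{N}(0,1)$, and put
\begin{equation*}
D=1-\gamma+\gamma\max_j|\bm{q}_j|^2,\qquad
\sigma_{\bm{v}}^2=Var\big[\gamma(\bm{v}^T\bm{q}_{i_1})^2\big].
\end{equation*}

\begin{proposition}
Assume~\eqref{eq:parameters}. Let $k=2r\ge4$ be even and let $A_k=\tau_k\binom{r}{2}$. If $f(\bm{z})=(\bm{v}^T\bm{z})^k$ with $|\bm{v}|=1$, then
\begin{equation}
A_k(1-\gamma)^{r-2}\frac{\sigma_{\bm{v}}^2}{l}\le\Delta(f)\le A_kD^{r-2}\frac{\sigma_{\bm{v}}^2}{l}.
\label{eq:two-sided}
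\end{equation}
If $f(\bm{z})=z_{a_1}\cdots z_{a_k}$, then
\begin{equation}
|\Delta(f)|\le\frac{k^k}{k!}\cdot\frac{A_kD^r}{l}.
\label{eq:uniform}
\end{equation}
\label{prop:constants}
\end{proposition}

By~\eqref{eq:two-sided}, the order $1/l$ is attained for every even $k\ge4$ unless the numbers $|\bm{v}^T\bm{q}_j|$ are all equal. By~\eqref{eq:uniform}, the error in a moment has a bound that depends only on $l$, its order, and the length of the longest direction vector.

\subsection{Verification on an Example}

Take $n=1$, $m=2$, $c_a=1/2$, $q_1=0$, and $q_2=1$. Then $\gamma=3/4$ and $\bm{\alpha}=(1/3,2/3)^T$. With $h=u_2-2/3$, the variance of $Z(\bm{u})$ is $\frac34(1+h)$, and so
\begin{equation*}
E[Z(\bm{u})^4]=\frac{27}{16}\,(1+2h+h^2).
\end{equation*}
The constant term is the target moment. At $\bm{u}=\bm{w}$ we have $E[h]=0$ and $E[h^2]=2/(9l)$, hence $\Delta(z^4)=3/(8l)$. As a check, for $l=1$ the mixture has variances $1/4$ and $1$ with probabilities $1/3$ and $2/3$. Its fourth moment is $33/16=27/16+3/8$. The proof of Theorem~\ref{thm:mom} is this computation with the coefficients left unnamed.

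\section{Comparative Studies}

We know of no proof written for FMS other than the one in~\cite{mmes}. We therefore also compare FCA with the shortest proofs we can assemble from general theory. Table~\ref{tab:tools} lists the tools of the three routes that reach both parts of the main result.

\begin{table}[tb]
\centering
\caption{Tools Needed for the Main Result}
\label{tab:tools}
\footnotesize
\begin{tabular}{@{}p{0.17\columnwidth}p{0.35\columnwidth}p{0.37\columnwidth}@{}}
\toprule
Route & Theorem~\ref{thm:conv} & Theorem~\ref{thm:mom}\\
\midrule
Proof in~\cite{mmes} & Generating function, limit of power means, uniqueness and continuity theorems & Expansion of a ratio of generating functions, $k$-fold differentiation\\
\midrule
Independent sums & Multivariate central limit theorem & Scaling of joint cumulants, moment--cumulant formula\\
\midrule
FCA & Binomial variance & Binomial mean and variance, symmetry of $\mathcal{N}(0,1)$\\
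\bottomrule
\end{tabular}
\end{table}

\subsection{Proofs based on Independent Sums}

The proof in~\cite{mmes} computes the moment generating function of $\Pm$ by a recursion over the $m^l$ index vectors, shows that it determines $\Pm$, and finds its limit. For the moments, it shows that the ratio of the two generating functions is $1+O(|\bm{t}|^4/l)$, and then takes $k$ partial derivatives of a product containing this remainder. That step needs control of the derivatives of the remainder as well as of its size. The covariance requires a second recursion and the kurtosis a second expansion. In FCA the only remainder is a fixed polynomial, and it is never differentiated.

A textbook alternative writes $\bm{z}\sim\Pm$ as $l^{-1/2}$ times a sum of $l$ independent samples of mixing strength 1. Theorem~\ref{thm:conv} is then a case of the central limit theorem. Joint cumulants of order $k$ scale as $l^{1-k/2}$ and vanish for odd $k$, so Theorem~\ref{thm:mom} follows from the formula expressing a moment as a sum over set partitions of products of cumulants~\cite{leonov}. This route is brief because the work is done in the quoted results. FCA does not need them.

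FCA also needs less from the sampler. Appendices~\ref{app:conv}--\ref{app:kurt} use the distribution of the indexes only through~\eqref{eq:binomial}. Hence Theorems~\ref{thm:conv}--\ref{thm:kurt} hold, with the same proofs, when the indexes are merely pairwise independent. In that setting the generating function need not factor and the cumulants need not add.

\subsection{Proofs based on Random Covariance Matrices}

The closest earlier argument to our Theorem~\ref{thm:conv} is in~\cite{basteri}, where the square roots of two covariance matrices are applied to a common Gaussian vector. Comparing the results requires a perturbation inequality for matrix square roots. In~\eqref{eq:coupling} only scalar square roots occur. The entropy method of~\cite{celli} is considerably longer, but it gives the rate $1/l$ in the quadratic Wasserstein distance, where our coupling gives only $1/\sqrt{l}$. No rate in that distance is claimed in~\cite{mmes}.

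\subsection{Origin of the Ingredients}
\label{ss:credit}

Besides the use of common Gaussian variables, FCA borrows the following ideas. Merging conditionally Gaussian terms by adding their variances is standard for Gaussian mixtures~\cite{ent,eg}. The average of a function of multinomial frequencies is its Bernstein polynomial, and estimating this average through the binomial variance, with the linear term cancelling, goes back to Bernstein and Voronovskaya; see~\cite{lorentz}. The polynomial dependence of Gaussian moments on the covariance is a weak form of Isserlis' formula~\cite{isserlis}, and we prove the case we need directly. The link between the kurtosis of a scale mixture and the variance of its mixing variable is classical~\cite{keilson}, as is the polarization identity in Appendix~\ref{app:prop}. Finally, the case $l=1$ of Theorem~\ref{thm:cov} is attributed in~\cite{mmes} to~\cite{arabas}, and the second and fourth moments of a coordinate-wise version of FMS are computed in~\cite{des}.

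\section{Conclusion}

We have reproved the approximation theorems for the sampler of MMES by expressing it through selection frequencies. The mixture and its target become two values of one Gaussian vector, and both the convergence and the $O(1/l)$ moment error reduce to the variance of a binomial variable.

Two directions remain. The first concerns the sampler: our proof bounds the moment error by $K\,E[|\bm{w}-\bm{\alpha}|^2]$ for any selection rule with $E[\bm{w}]=\bm{\alpha}$, so rules with less variable frequencies deserve a trial. The second concerns the optimizer: the results here describe a single mutation, and they do not determine how the moment error affects a whole run of MMES.

\begin{thebibliography}{99}
\bibitem{beyer} H.-G. Beyer and H.-P. Schwefel, ``Evolution strategies: A comprehensive introduction,'' \emph{Natural Computing}, vol.~1, pp.~3--52, 2002.
\bibitem{hansen} N. Hansen and A. Ostermeier, ``Completely derandomized self-adaptation in evolution strategies,'' \emph{Evol. Comput.}, vol.~9, no.~2, pp.~159--195, 2001.
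\bibitem{loshchilov} I. Loshchilov, ``LM-CMA: An alternative to L-BFGS for large-scale black box optimization,'' \emph{Evol. Comput.}, vol.~25, no.~1, pp.~143--171, 2017.
\bibitem{li} Z. Li and Q. Zhang, ``A simple yet efficient evolution strategy for large-scale black-box optimization,'' \emph{IEEE Trans. Evol. Comput.}, vol.~22, no.~5, pp.~637--646, 2018.
\bibitem{mmes} X. He, Z. Zheng, and Y. Zhou, ``MMES: Mixture model based evolution strategy for large-scale optimization,'' arXiv:2203.12675, 2022.
\bibitem{vonbahr} B. von Bahr, ``On the convergence of moments in the central limit theorem,'' \emph{Ann. Math. Statist.}, vol.~36, pp.~808--818, 1965.
\bibitem{sarkar} B. Sarkar, M. Fellows, J. A. Duque, \emph{et al.}, ``Evolution strategies at the hyperscale,'' arXiv:2511.16652, 2025.
\bibitem{kaya} E. C. Kaya and A. Hashemi, ``EGGROLL, unrolled: Understanding and improving low-rank evolution strategies at scale,'' arXiv:2609.10980, 2026.
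\bibitem{keilson} J. Keilson and F. W. Steutel, ``Mixtures of distributions, moment inequalities and measures of exponentiality and normality,'' \emph{Ann. Probab.}, vol.~2, no.~1, pp.~112--130, 1974.
\bibitem{ent} A. Eskenazis, P. Nayar, and T. Tkocz, ``Gaussian mixtures: Entropy and geometric inequalities,'' arXiv:1611.04921, 2016.
\bibitem{eg} A. Eskenazis and L. Gavalakis, ``On the entropy and information of Gaussian mixtures,'' arXiv:2308.15997, 2023.
\bibitem{basteri} A. Basteri and D. Trevisan, ``Quantitative Gaussian approximation of randomly initialized deep neural networks,'' arXiv:2203.07379, 2022.
\bibitem{celli} L. Celli and G. Peccati, ``Entropic bounds for conditionally Gaussian vectors and applications to neural networks,'' arXiv:2504.08335, 2025.
\bibitem{leonov} V. P. Leonov and A. N. Shiryaev, ``On a method of calculation of semi-invariants,'' \emph{Theory Probab. Appl.}, vol.~4, pp.~319--329, 1959.
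\bibitem{lorentz} G. G. Lorentz, \emph{Bernstein Polynomials}. University of Toronto Press, 1953.
\bibitem{isserlis} L. Isserlis, ``On a formula for the product-moment coefficient of any order of a normal frequency distribution in any number of variables,'' \emph{Biometrika}, vol.~12, pp.~134--139, 1918.
\bibitem{arabas} J. Arabas and D. Jagodzi\'nski, ``Toward a matrix-free covariance matrix adaptation evolution strategy,'' \emph{IEEE Trans. Evol. Comput.}, vol.~24, no.~1, pp.~84--98, 2020.
\bibitem{des} X. He, Z. Zheng, C. Chen, Y. Zhou, C. Luo, and Q. Lin, ``Distributed evolution strategies for black-box stochastic optimization,'' arXiv:2204.04450, 2022.
\end{thebibliography}

\appendices

\section{Proof of Lemma 1}
\label{app:lemma}
\begin{proof}
For fixed $\bm{u}$, the vector $\bm{Z}(\bm{u})$ is a centered Gaussian with covariance matrix
\begin{equation}
\bm{S}(\bm{u})=(1-\gamma)\bm{I}_n+\gamma\sum_{j=1}^m u_j\bm{q}_j\bm{q}_j^T .
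\label{eq:S}
\end{equation}
Grouping equal indexes in~\eqref{eq:conditional} gives $\bm{S}(\bm{w})=\bm{\Sigma_i}$. So, given the indexes, $\bm{Z}(\bm{w})\sim\mathcal{N}(\bm{0}_n,\bm{\Sigma_i})$, which is the definition of $\Pm$. Under~\eqref{eq:parameters}, $\bm{S}(\bm{\alpha})$ is the matrix~\eqref{eq:target}. Finally, $lw_j$ is binomial, with mean $l\alpha_j$ and variance $l\alpha_j(1-\alpha_j)$.
\end{proof}

\section{Proof of Theorem 1}
\label{app:conv}
\begin{proof}
The $g_j$ are uncorrelated, have unit variance, and are independent of $\bm{w}$. Hence
\begin{equation*}
E\big[|\bm{Z}(\bm{w})-\bm{Z}(\bm{\alpha})|^2\big]
=\gamma\sum_{j=1}^m|\bm{q}_j|^2E\big[(\sqrt{w_j}-\sqrt{\alpha_j})^2\big].
\end{equation*}
Since $|\sqrt{w_j}-\sqrt{\alpha_j}|\le|w_j-\alpha_j|/\sqrt{\alpha_j}$, each expectation on the right is at most $1/l$ by~\eqref{eq:binomial}. Convergence in mean square implies convergence in distribution.
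\end{proof}

\section{Proof of Theorem 2}
\label{app:cov}
\begin{proof}
Given $\bm{w}$, the vector $\bm{Z}(\bm{w})$ has mean zero and covariance $\bm{S}(\bm{w})$. As~\eqref{eq:S} is affine in $\bm{u}$, its unconditional covariance is $E[\bm{S}(\bm{w})]=\bm{S}(\bm{\alpha})=\bm{C}_a$.
\end{proof}

\section{Proof of Theorem 3}
\label{app:mom}
\begin{proof}
For fixed $\bm{u}\in[0,1]^m$ put $F(\bm{u})=E[f(\bm{Z}(\bm{u}))]$. This function does not depend on $l$, and Lemma~\ref{lem:coupling} gives $\Delta(f)=E[F(\bm{w})]-F(\bm{\alpha})$.

By~\eqref{eq:coupling}, $f(\bm{Z}(\bm{u}))$ is a fixed polynomial in independent variables, namely the entries of $\bm{g}_0$ and the products $\sqrt{u_j}\,g_j$. The mean of $(\sqrt{u_j}\,g_j)^b$ is zero for odd $b$ and a constant times $u_j^{b/2}$ for even $b$. Therefore $F$ is a polynomial in $\bm{u}$.

Write it in the variable $\bm{h}=\bm{u}-\bm{\alpha}$ as
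\begin{equation*}
F(\bm{u})=F(\bm{\alpha})+\bm{c}^T\bm{h}+R(\bm{h}),
\end{equation*}
where every monomial of $R$ has degree at least 2. Since all $|h_j|\le1$, each such monomial is at most $|\bm{h}|^2$ in absolute value. Thus $|R(\bm{h})|\le K|\bm{h}|^2$, where $K$ is the sum of the absolute values of the coefficients of $R$.

Now set $\bm{u}=\bm{w}$ and take expectations. By~\eqref{eq:binomial}, the linear term vanishes and
\begin{equation*}
|\Delta(f)|\le K\,E\big[|\bm{w}-\bm{\alpha}|^2\big]\le K\sum_{j=1}^m\frac{\alpha_j}{l}=\frac{K}{l}. \qedhere
\end{equation*}
\end{proof}

\section{Proof of Theorem 4}
\label{app:kurt}
\begin{proof}
Given $\bm{w}$, the projection $\bm{v}^T\bm{Z}(\bm{w})$ is a centered Gaussian with variance $V=\bm{v}^T\bm{S}(\bm{w})\bm{v}\ge1-\gamma>0$. Its unconditional second and fourth moments are therefore $E[V]$ and $3E[V^2]$, and its excess kurtosis is $3\,Var[V]/E[V]^2\ge0$.
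\end{proof}

\section{Proof of Proposition 1}
\label{app:prop}
\begin{proof}
Let $f(\bm{z})=(\bm{v}^T\bm{z})^k$ with $|\bm{v}|=1$. The conditional variance
\begin{equation*}
V=\bm{v}^T\bm{S}(\bm{w})\bm{v}=1-\gamma+\frac{\gamma}{l}\sum_{s=1}^l(\bm{v}^T\bm{q}_{i_s})^2
\end{equation*}
lies in $[1-\gamma,D]$. It has mean $\mu=\bm{v}^T\bm{C}_a\bm{v}$ and variance $\sigma_{\bm{v}}^2/l$. Conditioning on $\bm{w}$ gives $\Delta(f)=\tau_k(E[V^r]-\mu^r)$. By Taylor's theorem,
\begin{equation*}
V^r-\mu^r-r\mu^{r-1}(V-\mu)=\binom{r}{2}\xi^{r-2}(V-\mu)^2
\end{equation*}
for some $\xi\in[1-\gamma,D]$. Bounding $\xi$ by the two endpoints and taking expectations proves~\eqref{eq:two-sided}.

Since $0\le\gamma(\bm{v}^T\bm{q}_j)^2\le D$, we have $\sigma_{\bm{v}}^2\le D^2$. By homogeneity, for every $\bm{t}\in R^n$,
\begin{equation}
\big|\Delta\big((\bm{t}^T\bm{z})^k\big)\big|\le|\bm{t}|^k\,\frac{A_kD^r}{l}.
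\label{eq:homogeneous}
\end{equation}
For a mixed moment we use the identity
\begin{equation*}
z_{a_1}\cdots z_{a_k}=\frac{1}{2^kk!}\sum_{\bm{\epsilon}\in\{\pm1\}^k}\epsilon_1\cdots\epsilon_k\Big(\sum_{s=1}^k\epsilon_sz_{a_s}\Big)^k .
\end{equation*}
To verify it, expand the power. A term survives the sum over signs only if each of the $k$ summands occurs an odd number of times, hence exactly once, and there are $k!$ such terms. Each inner sum has the form $\bm{t}^T\bm{z}$ with $|\bm{t}|\le k$. Applying~\eqref{eq:homogeneous} to the $2^k$ powers gives~\eqref{eq:uniform}.
\end{proof}

\end{document}
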